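\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Approximation Thresholds for Minimum Cost Selection of Interconnections in Composite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A composite linear system is formed by linking the states of several subsystems. We study how well one can approximate the cheapest set of such \emph{interconnections}, taken from a given list of candidates, that makes the system controllable. For structural controllability we prove that the known ratio $2$ is optimal unless $\mathrm{P}=\mathrm{NP}$, even with one input, unit costs and two structurally identical subsystems. For subsystems with given rational matrices and $s$ distinct eigenvalues in all, we give a polynomial time $(s+1)$-approximation in two classes. In the first, no transfer function of the uncoupled system vanishes by cancellation. In the second, the subsystems have bounded order, and candidates and costs depend only on the pair of subsystems. For each fixed $s$, every smaller constant ratio is NP-hard in both classes. Without these assumptions we obtain the ratio $s+d$, where $d$ is the largest order of a subsystem. Finally, for structured subsystems with unit costs, where any state may be linked to any state of a neighbouring subsystem, we lower the best known ratio from $2$ to $3/2$.
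\end{abstract}

\section{Introduction}\label{sec:intro}
Large dynamical networks are often assembled from subsystems whose own dynamics cannot be altered. The designer can only choose the \emph{interconnections}, that is, the scalar links that feed a state of one subsystem into another. Since links are costly, one looks for the cheapest set of them that makes the \emph{composite} system controllable from the given inputs.

Moothedath, Chaporkar and Belur \cite{MCB} posed this question for numerical subsystems. They solved its structural version exactly when the subsystems are structurally identical and all links are available at unit cost. Structural controllability consists of two requirements, accessibility and absence of dilations. The main step of \cite{MCB} is to find the largest number of links that can serve both, which is called the \emph{maximum commonality index}. When only some links are available the problem is NP-hard, and the best known algorithms pay for the two requirements one after the other, losing a factor of $2$ \cite{ZZ1,MCJ}.

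In this paper we ask how much of this sharing an efficient algorithm can find. For general candidate lists the answer is essentially none, in the worst case. The same holds for the numerical problem, which has one requirement for each distinct eigenvalue and one more for accessibility.

\subsection{Problem Formulation}\label{sec:problem}
Let $S_1,\ldots,S_k$ be subsystems with state matrices $A_i\in\mathbb{Q}^{n_i\times n_i}$. Put $A_0=\mathrm{diag}(A_1,\ldots,A_k)$, $n=\sum_i n_i$ and $d=\max_i n_i$. The input matrix is $B\in\mathbb{Q}^{n\times m}$, and $V$ is the set of the $n$ states. We write $\Lambda$ for the set of eigenvalues of $A_0$ and put $s=|\Lambda|$.

A \emph{candidate} is an ordered pair $(y,x)$ of states in different subsystems, with tail $y$ and head $x$. We are given a set $\I$ of candidates and rational costs $c(y,x)\geqslant 0$. A set $F\subseteq\I$ defines the system
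\[
\dot\xi=A_F(\theta)\xi+Bu,\qquad A_F(\theta)=A_0+\sum_{(y,x)\in F}\theta_{yx}\,e_xe_y^{T},
\]
where $e_x$ is the unit vector of the state $x$. We call $F$ \emph{feasible} if this system is controllable for some real $\theta$. It is then controllable for almost all $\theta$.

\begin{prob}\label{prob:num}
Given $A_1,\ldots,A_k$, $B$, $\I$ and $c$, find a feasible set $F\subseteq\I$ of minimum cost $c(F)$.
\end{prob}

In the structured version only the zero/non-zero patterns $\bar A_i$ and $\bar B$ are given. A set $F$ is then feasible if the system is controllable for some values of $\theta$ and of the free entries of the patterns.

\begin{prob}\label{prob:str}
Given $\bar A_1,\ldots,\bar A_k$, $\bar B$, $\I$ and $c$, find a feasible set $F\subseteq\I$ of minimum cost.
\end{prob}

We assume throughout that $\I$ is feasible, and denote the optimal cost by $\OPT$. A $\rho$-approximation returns a feasible set of cost at most $\rho\,\OPT$. The \emph{threshold} of a class of instances is $\rho$ if the class has a polynomial time $\rho$-approximation and every smaller constant ratio is NP-hard.

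The digraph $\D_0$ has the states and inputs as vertices. It has an edge $y\to x$ for each non-zero entry $(x,y)$ of $A_0$, and an edge from an input to a state for each non-zero entry of $B$. In Problem~\ref{prob:str} the patterns are used instead. Adding the edges in $F$ gives $\D_F$.

\begin{defn}\label{def:neighbour}
An instance is in the \emph{neighbour model} if for each ordered pair $(S_i,S_j)$ either no link from $S_i$ to $S_j$ is a candidate, or all are candidates with the same cost $c_{ij}$. The pairs of the second kind are the edges of the \emph{neighbour digraph}.
\end{defn}

\begin{defn}\label{def:cf}
The pair $(A_0,B)$ is \emph{cancellation-free} if the following hold. Entry $(v,x)$ of $(zI-A_0)^{-1}$ is non-zero whenever $\D_0$ has a path from $x$ to $v$. Row $v$ of $(zI-A_0)^{-1}B$ is non-zero whenever $\D_0$ has a path from an input to $v$.
\end{defn}

Every pair with $A_0$ diagonal is cancellation-free. So is every pair in which $B$ and the off-diagonal entries of $A_0$ are non-negative, as in compartmental and consensus dynamics.

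\subsection{Related Work, Motivation and Contributions}\label{sec:lit}
\subsubsection*{Numerical Framework}
Criteria for the controllability of systems with both fixed and free entries go back to \cite{CM,AH}; see \cite{Mur} for the matroid approach. Zhang and Zhou \cite{ZZ2} give such criteria for networked systems. They also show that minimizing the number of links is NP-hard in their model, and give a two-stage algorithm with an instance-dependent guarantee. Olshevsky \cite{Ols} proves logarithmic bounds for the different problem of placing actuators.

\subsubsection*{Structured Framework}
Zhang and Zhou \cite{ZZ1} prove that minimum cost link insertion, which contains Problem~\ref{prob:str}, is NP-hard and has a $2$-approximation. They show that $2$ is tight for their algorithm. Moothedath, Chaporkar and Joshi \cite{MCJ} prove NP-hardness and give a $2$-approximation in the neighbour model, with unit costs and with weights. To our knowledge, no better constant ratio and no constant inapproximability factor were known for these problems.

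\subsubsection*{Techniques}
Our reduction uses the partition gadget of Lund and Yannakakis \cite{LY}. It amplifies the gap by a recursion of the kind that Halperin and Krauthgamer \cite{HK} introduced for the group Steiner tree problem. Chekuri \emph{et al.} \cite{CRSVZ} recently derived, from the hardness of that problem, the hardness of submodular maximization over bipartite perfect matchings. We need a version in which a good solution wastes no link and meets $s+1$ requirements at once, and we prove it directly from Label Cover. Our gates extend the two-vertex cycles used in \cite{ZZ1}.

\subsubsection*{Motivation}
NP-hardness leaves open whether a better method could come close to the optimum, as the exact result of \cite{MCB} might suggest. Moreover, the structured model treats the parameters of different subsystems as independent. It therefore misses the repeated eigenvalues of a swarm of truly identical agents. We want to know the best possible guarantee in both models.

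\noindent The contributions are as follows.\\
$\bullet$ Problem~\ref{prob:num} has a polynomial time $(s+1)$-approximation for cancellation-free instances, and for the neighbour model with bounded $d$. In general it has an $(s+d)$-approximation (Theorem~\ref{th:upper}).\\
$\bullet$ For each fixed $s$, the threshold of both classes is exactly $s+1$. The lower bound holds with one input and either scalar or identical subsystems (Theorem~\ref{th:lower}).\\
$\bullet$ The threshold of Problem~\ref{prob:str} is exactly $2$. This holds in the neighbour model with costs in $\{0,1\}$, and also with unit costs and a general candidate list (Theorem~\ref{th:two}).\\
$\bullet$ In the neighbour model with unit costs, Problem~\ref{prob:str} has a $3/2$-approximation (Theorem~\ref{th:threehalves}).

Section~\ref{sec:prelim} collects the known results that we use. Section~\ref{sec:res} contains the algorithms and the lower bounds. Section~\ref{sec:illus} gives an example and special cases, and Section~\ref{sec:conclu} concludes.

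\section{Review of Essential Graph Theoretic and Complexity Results}\label{sec:prelim}
A state is \emph{accessible} in $\D_F$ if some input has a path to it. A strongly connected component (SCC) of a subsystem is \emph{non-top linked} if no edge enters it from the rest of that subsystem. By a \emph{matching} we mean a set of edges in which every state is the head of exactly one edge and every vertex is the tail of at most one. A matching is a disjoint union of cycles and of paths that start at inputs.

\begin{prop}[Lin \cite{Lin}]\label{prop:lin}
A set $F$ is feasible for Problem~\ref{prob:str} if and only if all states are accessible in $\D_F$ and $\D_F$ contains a matching.
\end{prop}

By the Popov--Belevitch--Hautus (PBH) test, a numerical pair $(A,B)$ is controllable if and only if $[\lambda I-A,\ B]$ has rank $n$ for all $\lambda\in\mathbb{C}$. The following can be computed in polynomial time \cite{Sch}: a minimum cost spanning arborescence, an integral minimum cost flow, and a minimum cost common independent set of a given size in two matroids.

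A \emph{Label Cover} instance consists of a bipartite graph $(U,W,E)$ without isolated vertices, alphabets $\Sigma$ and $\Gamma$, and an onto map $\pi_e:\Sigma\to\Gamma$ for each $e\in E$. A labelling gives each $v\in U$ a label in $\Sigma$ and each $w\in W$ a label in $\Gamma$. It satisfies $e=vw$ if $\pi_e$ maps the label of $v$ to that of $w$.

\begin{prop}[\cite{ALMSS,Raz}]\label{prop:lc}
For every $\eta>0$ there are alphabets for which it is NP-hard to distinguish the following cases.\\
YES: some labelling satisfies all edges.\\
NO: every labelling satisfies at most $\eta|E|$ edges.
\end{prop}

This follows by parallel repetition of the clause--variable game of 3SAT, whose maps are onto.

\section{Algorithms and Results}\label{sec:res}
We first split controllability into $s+1$ requirements and optimize each separately. We then show that this cannot be improved. The last subsection treats the unit cost neighbour model.

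\subsection{An Algorithm for Numerical Subsystems}\label{sec:upper}
Let $G=(zI-A_0)^{-1}$, and write $x\Rightarrow v$ if $G_{vx}\neq0$. This relation is reflexive and holds only within a subsystem. Let $V_0$ be the set of states $v$ for which row $v$ of $GB$ is non-zero. Both can be read off from $A_0^t$ and $A_0^tB$ for $0\leqslant t<n$.

A \emph{chain} to $v$ is a sequence of candidates $(y_1,x_1),\ldots,(y_r,x_r)$ with
\[
y_1\in V_0,\qquad x_i\Rightarrow y_{i+1}\quad(i<r),\qquad x_r\Rightarrow v.
\]
The empty sequence is a chain to each $v\in V_0$. A set $F$ \emph{excites} $v$ if there is a chain to $v$ with all links in $F$. Below, the entries of $\theta$ are indeterminates.

\begin{lem}\label{lem:excite}
Row $v$ of $(zI-A_F(\theta))^{-1}B$ is non-zero if and only if $F$ excites $v$.
\end{lem}
\begin{proof}
Put $\Theta=A_F(\theta)-A_0$. As a power series in $\theta$, the matrix equals $\sum_{r\geqslant0}(G\Theta)^rGB$. A sequence of links contributes to row $v$ the product of its variables times
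\[
G_{vx_r}G_{y_rx_{r-1}}\cdots G_{y_2x_1}\,e_{y_1}^TGB.
\]
This is non-zero exactly when the sequence is a chain to $v$. So the row vanishes if there is no chain.

Otherwise take a shortest chain $l_1,\ldots,l_r$. Its links are distinct. Suppose another ordering of them is a chain to $v$. If the two orderings first differ at position $i$, where the second has $l_{i'}$, then $i'>i$ and $l_1,\ldots,l_{i-1},l_{i'},\ldots,l_r$ is a shorter chain. This is impossible. Hence the monomial $\theta_{l_1}\cdots\theta_{l_r}$ has a non-zero coefficient.
\end{proof}

The next criterion is known in substance \cite{CM,AH,Mur,ZZ2}. We prove it in the form that we need.

\begin{lem}\label{lem:criterion}
A set $F$ is feasible for Problem~\ref{prob:num} if and only if
\begin{itemize}
\item[(E)] $F$ excites every state, and
\item[(R)] for each $\lambda\in\Lambda$, the matrix $[\lambda I-A_F(\theta),\ B]$ has rank $n$ over $\mathbb{C}(\theta)$.
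\end{itemize}
\end{lem}
\begin{proof}
For a controllable pair $(A,B)$, no row of $(zI-A)^{-1}B$ vanishes. So Lemma~\ref{lem:excite} gives (E), and the PBH test gives (R).

Conversely, let $\Delta\in\mathbb{C}[z,\theta]$ be the greatest common divisor of the maximal minors of $[zI-A_F(\theta),\ B]$. The variable $\theta_{yx}$ occurs only in column $y$. By (E), Lemma~\ref{lem:excite} and Cramer's rule, replacing column $y$ of $zI-A_F(\theta)$ by a suitable column of $B$ gives a non-zero determinant. This determinant does not contain $\theta_{yx}$ and is divisible by $\Delta$. Hence $\Delta$ does not contain $\theta_{yx}$, and so $\Delta\in\mathbb{C}[z]$.

Now $\Delta$ divides $\det(zI-A_F(\theta))$. Setting $\theta=0$ shows that its roots lie in $\Lambda$. Any root would violate (R), so $\Delta$ is constant. By Gauss's lemma the minors are coprime in $\mathbb{C}(\theta)[z]$. Some combination of them with polynomial coefficients is therefore a non-zero polynomial in $\theta$ alone. At a real $\theta$ where this polynomial does not vanish, the PBH test holds for all $z$.
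\end{proof}

\begin{lem}\label{lem:rank}
For each $\lambda\in\Lambda$, a cheapest set $F_\lambda\subseteq\I$ that satisfies (R) at $\lambda$ can be found in polynomial time.
\end{lem}
\begin{proof}
Let $C$ index the columns of $R=[\lambda I-A_0,\ B]$. Give each element of the disjoint union $C\sqcup\I$ a vector and a class. An index $y\in C$ has vector $Re_y$, class $y$ and cost $0$. A candidate $(y,x)$ has vector $e_x$, class $y$ and its given cost.

Expand a maximal minor of $[\lambda I-A_F(\theta),\ B]$ by linearity in each column. Each term chooses one element of $C\sqcup F$ from the class of each column of the minor. Different choices give different monomials in $\theta$. The coefficient is, up to sign, the determinant of the chosen vectors. Thus the rank is $n$ if and only if $C\sqcup F$ contains $n$ elements with independent vectors and distinct classes.

This is a common independent set of a linear matroid and a partition matroid, so weighted matroid intersection applies. For the arithmetic, factor the characteristic polynomial of $A_0$ over $\mathbb{Q}$ \cite{LLL} and compute in $\mathbb{Q}(\lambda)$.
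\end{proof}

\begin{lem}\label{lem:arb}
A cheapest set that satisfies (E) can be found in polynomial time if $(A_0,B)$ is cancellation-free, and in time $2^d$ times a polynomial in the neighbour model. In general, a $d$-approximation can be found in polynomial time.
\end{lem}
\begin{proof}
In the cancellation-free case, $F$ excites $v$ if and only if $v$ is accessible in $\D_F$. Merge the inputs into a root, give the edges of $\D_0$ cost $0$, and compute a cheapest spanning arborescence of $\D_\I$.

In the general case, join a root to each state of $V_0$ at cost $0$. For each candidate $(y,x)$ and each $v$ with $x\Rightarrow v$, add an edge $y\to v$ of cost $c(y,x)$. A set satisfies (E) if and only if its edges, with the root edges, contain a spanning arborescence. Each candidate gives at most $d$ edges. Hence the candidates used by a cheapest arborescence form a $d$-approximation.

Now consider the neighbour model. By enumeration, find a smallest set $T_j$ of states of $S_j$ such that each state $v\notin V_0$ of $S_j$ has $x\Rightarrow v$ for some $x\in T_j$. Call $S_j$ \emph{driven} if it meets $V_0$. Put $\delta_j=0$ if $S_j$ is driven and $\delta_j=1$ otherwise. Let $m_j$ be the least cost of a candidate entering $S_j$, or $0$ if there is none. Merge the driven subsystems into a root of the neighbour digraph, and let $a$ be the least cost of a spanning arborescence. We claim that the optimum is
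\begin{equation}\label{eq:exc}
a+\sum_j(|T_j|-\delta_j)\,m_j.
\end{equation}

A set satisfying (E) has at least $|T_j|$ links into $S_j$. For each undriven $S_j$, take the last link of a shortest chain ending in $S_j$. Its tail lies in a subsystem reached by a shorter chain, so these links form an arborescence. This proves the lower bound.

For the upper bound, traverse a cheapest arborescence from the root. Link an excited state of the parent of $S_j$ to one state of $T_j$. After this every subsystem has an excited state. Link each remaining state of each $T_j$ from an excited state of the cheapest in-neighbour of $S_j$. All states are now excited, at cost \eqref{eq:exc}.
\end{proof}

\begin{algorithm}[t]
\caption{Selection for numerical subsystems}\label{alg:num}
\begin{algorithmic}[1]
\State Compute a set $F_E$ satisfying (E), by Lemma~\ref{lem:arb}
\State For each $\lambda\in\Lambda$, compute $F_\lambda$ by Lemma~\ref{lem:rank}
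\State Return $F_E\cup\bigcup_{\lambda\in\Lambda}F_\lambda$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Algorithm~\ref{alg:num} gives for Problem~\ref{prob:num}:
\begin{itemize}
\item[(i)] a polynomial time $(s+1)$-approximation if $(A_0,B)$ is cancellation-free;
\item[(ii)] an $(s+1)$-approximation in time $2^d$ times a polynomial in the neighbour model;
\item[(iii)] a polynomial time $(s+d)$-approximation in general.
\end{itemize}
\end{theorem}
\begin{proof}
Conditions (E) and (R) persist when links are added, so the output is feasible by Lemma~\ref{lem:criterion}. An optimal solution satisfies each condition. Hence $c(F_\lambda)\leqslant\OPT$ for all $\lambda$. Likewise $c(F_E)\leqslant\OPT$ in (i) and (ii), and $c(F_E)\leqslant d\,\OPT$ in (iii).
\end{proof}

\subsection{Routes in Coloured Acyclic Digraphs}\label{sec:routes}
We now isolate the combinatorial core of the lower bounds. A \emph{route} of an acyclic digraph is the vertex set of a path from a source to a sink. A vertex-coloured acyclic digraph has \emph{length} $L$ if it uses exactly $L$ colours and every route has exactly $L$ vertices. A route is \emph{rainbow} if it contains all the colours.

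We use three operations. The \emph{parallel} composition of digraphs is their disjoint union. The \emph{series} composition also joins all sinks of each part to all sources of the next. The \emph{substitution} $H[K]$ has a copy $\{x\}\times V(K)$ of $K$ for each vertex $x$ of $H$. For each edge $x\to x'$ of $H$, it joins all sinks of copy $x$ to all sources of copy $x'$. The routes of $H[K]$ are exactly the sets
\begin{equation}\label{eq:route}
\bigcup_{x\in P}\{x\}\times Q_x,
\end{equation}
where $P$ is a route of $H$ and each $Q_x$ is a route of $K$. We colour $(x,y)$ by the pair of the colours of $x$ and $y$. Lengths then multiply, and a product of rainbow routes is rainbow.

Fix a Label Cover instance. Its first digraph $H$ has as colours the pairs $(e,f)$ with $e\in E$ and $f\in\{0,1\}^\Gamma$. It is made of the following disjoint paths.
\begin{itemize}
\item For $v\in U$ and $a\in\Sigma$, a path with one vertex of colour $(e,f)$ for each $e\ni v$ and each $f$ with $f(\pi_e(a))=0$.
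\item For $w\in W$ and $b\in\Gamma$, a path with one vertex of colour $(e,f)$ for each $e\ni w$ and each $f$ with $f(b)=1$.
\end{itemize}
For each vertex of $U\cup W$, compose its paths in parallel. Then compose the results in series. The routes of $H$ correspond to labellings. Each endpoint of each edge contributes $2^{|\Gamma|-1}$ vertices to a route, so $H$ has length $|E|\,2^{|\Gamma|}$.

\begin{lem}\label{lem:base}
Let $\mu\geqslant1$ be an integer, $\eta\leqslant1/(2\mu^2)$ and $\delta=2^{-2\mu-1}$. In the YES case $H$ has a rainbow route. In the NO case any $\mu$ or fewer routes together miss at least a fraction $\delta$ of the colours.
\end{lem}
\begin{proof}
If a labelling satisfies $e$, the two endpoints of $e$ contribute complementary sets of colours $(e,f)$. This proves the first claim.

In the NO case, take at most $\mu$ labellings. For $e=vw$, let $Y_e$ be the image under $\pi_e$ of the labels given to $v$, and let $Y'_e$ be the set of labels given to $w$. If these sets meet, then $e$ is satisfied by the $U$-part of one labelling together with the $W$-part of a possibly different one. This happens for at most $\mu^2\eta|E|\leqslant|E|/2$ edges. For every other edge, $(e,f)$ is missed whenever $f=1$ on $Y_e$ and $f=0$ on $Y'_e$. This holds for at least a fraction $2^{-2\mu}$ of all $f$.
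\end{proof}

Put $H^1=H$ and $H^{t+1}=H^t[H]$.

\begin{lem}\label{lem:amplify}
In the NO case of Lemma~\ref{lem:base}, every route of $H^h$ contains at most a fraction $1/\mu+(1-\delta)^h$ of the colours.
\end{lem}
\begin{proof}
Fix a route $P$. By \eqref{eq:route}, its projection $P_t$ on the first $t$ coordinates is a route of $H^t$. Draw colours $\kappa_1,\ldots,\kappa_h$ of $H$ independently and uniformly. Let $Z_t$ count the vertices of $P_t$ with colour $(\kappa_1,\ldots,\kappa_t)$, and put $Z_0=1$. We must bound $\Pr(Z_h>0)$.

Condition on $\kappa_1,\ldots,\kappa_t$. Each vertex counted by $Z_t$ is continued in $P_{t+1}$ by a route of $H$. Then $Z_{t+1}$ is the total number of vertices of colour $\kappa_{t+1}$ in these $Z_t$ routes. A route has as many vertices as there are colours, so the conditional mean of $Z_{t+1}$ is $Z_t$. Thus $(Z_t)$ is a non-negative martingale. By Doob's inequality,
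\[
\Pr\big(\max_tZ_t>\mu\big)\leqslant1/\mu.
\]
If $Z_t\leqslant\mu$, Lemma~\ref{lem:base} gives $Z_{t+1}=0$ with conditional probability at least $\delta$. So the probability that all $Z_t$ lie in $[1,\mu]$ is at most $(1-\delta)^h$. Since $Z_t=0$ implies $Z_{t+1}=0$, the claim follows.
\end{proof}

Next we define two digraphs $K_0$ and $K_1$ on the same vertex set $E\times\Sigma$, where $(e,a)$ has colour $e$.
\begin{itemize}
\item For $v\in U$ and $a\in\Sigma$, form a path on the vertices $(e,a)$ with $e\ni v$. Compose these in parallel over $a$, and then in series over $v$. This is $K_0$.
\item For $w\in W$, $b\in\Gamma$ and $e\ni w$, take the isolated vertices $(e,a)$ with $\pi_e(a)=b$. Compose these groups in series over $e$, then in parallel over $b$, and then in series over $w$. This is $K_1$.
\end{itemize}
Both have length $|E|$, and all their routes are rainbow.

\begin{lem}\label{lem:pair}
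In the YES case $K_0$ and $K_1$ have a common route. In the NO case a route of $K_0$ and a route of $K_1$ share at most $\eta|E|$ vertices.
\end{lem}
\begin{proof}
A labelling that satisfies all edges gives the common route consisting of the vertices $(vw,\text{label of }v)$. In general, a route of $K_0$ selects labels on $U$, and a route of $K_1$ selects labels on $W$. If $(e,a)$ lies on both routes, these labels satisfy $e$. Each route has only one vertex for each $e$.
\end{proof}

\begin{prop}\label{prop:core}
Fix $s\geqslant1$ and $\gamma>0$. Given acyclic digraphs $H_1,\ldots,H_s$ of length $L$ on a common coloured vertex set $X$, it is NP-hard to distinguish the following cases.\\
YES: one set is a rainbow route of all the $H_j$.\\
NO: every route of each $H_j$ contains at most $\gamma L$ colours, and for $i\neq j$ any routes of $H_i$ and $H_j$ share at most $\gamma L$ vertices.
\end{prop}
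\begin{proof}
Choose $\mu\geqslant2/\gamma$, then $h$ with $(1-\delta)^h\leqslant\gamma/2$, and $\eta=\min\{\gamma,1/(2\mu^2)\}$. From an instance of Proposition~\ref{prop:lc} form
\[
H_j=H^h[K_{j1}][K_{j2}]\cdots[K_{js}],
\]
where $K_{jj}=K_1$ and $K_{ji}=K_0$ for $i\neq j$. These digraphs have the same vertices, colouring and length. Their size is polynomial, since $h$, $s$ and the alphabets are fixed.

In the YES case, let $R$ be a rainbow route of $H$ and $Q$ a common route of $K_0$ and $K_1$. Then $R^h\times Q^s$ is a rainbow route of each $H_j$.

In the NO case, a route of $H_j$ projects to a route of $H^h$. So Lemma~\ref{lem:amplify} bounds its fraction of colours by $\gamma$. Now take routes of $H_i$ and $H_j$, and count their common vertices coordinate by coordinate. By \eqref{eq:route}, a common prefix has at most as many common extensions as the length of the next factor. At coordinate $h+j$ the factors are $K_0$ and $K_1$, so it has at most $\eta|E|$ by Lemma~\ref{lem:pair}. The routes therefore share at most $\eta L$ vertices.
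\end{proof}

\subsection{Matching Lower Bounds}\label{sec:lower}
Consider a system with a single input $u$ and a diagonal matrix $A_0$ with entries in $\{1,\ldots,s\}$. Call the diagonal entry of a state its \emph{type}. A \emph{$j$-assignment} for $F$ is an injective map $p:V\to V\cup\{u\}$ such that each state $v$ satisfies one of the following:
\begin{itemize}
\item $(p(v),v)$ is in $F$ or is an input edge;
\item $p(v)=v$ and $v$ is not of type $j$.
\end{itemize}
We call $p(v)$ the \emph{parent} of $v$.

\begin{lem}\label{lem:diag}
If $F$ is feasible, then all states are accessible and $F$ has a $j$-assignment for each $j$. Conversely, $F$ is feasible if all states are accessible and for each $j$ there is a $j$-assignment that avoids $u$.
\end{lem}
\begin{proof}
We apply Lemma~\ref{lem:criterion}. Since $A_0$ is diagonal, (E) is accessibility. A non-zero term in the Leibniz expansion of a maximal minor of $[jI-A_F(\theta),\ B]$ is a $j$-assignment. The assignments that avoid $u$ are the non-zero terms of $\det(jI-A_F(\theta))$. They have distinct monomials, so they do not cancel.
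\end{proof}

For $J=\{j_1,\ldots,j_r\}\subseteq\{1,\ldots,s\}$, a \emph{gate blocking $J$} is a directed cycle
\[
\mathit{in}\to\mathit{out}\to w_{j_1}\to\cdots\to w_{j_r}\to\mathit{in}.
\]
The state $w_j$ has type $j$, and $\mathit{in}$ and $\mathit{out}$ have type $1$. Other edges enter a gate only at $\mathit{in}$ and leave it only from $\mathit{out}$. A gate is \emph{open} if $J=\emptyset$ and \emph{closed} if $J=\{1,\ldots,s\}$. It is a \emph{$j$-gate} if it blocks all types except $j$.

\begin{lem}\label{lem:gate}
In a $j$-assignment, no state outside a gate that blocks $j$ has its parent in that gate.
\end{lem}
\begin{proof}
The state $w_j$ is not its own parent. So its parent is its only in-neighbour, the preceding state on the cycle. By injectivity that state is not its own parent either. Repeating the argument, we find that $\mathit{out}$ is the parent of $w_{j_1}$, and hence of no other state.
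\end{proof}

Given $H_1,\ldots,H_s$ as in Proposition~\ref{prop:core}, we build the following network.
\begin{enumerate}
\item For each $x\in X$, take open gates $I_x$ and $O_x$ and an edge $\ell_x$ from $I_x$ to $O_x$.
\item For each colour $\kappa$, take a closed gate $C_\kappa$. Add edges $O_x\to C_\kappa$ and $C_\kappa\to O_x$ for all $x$ of colour $\kappa$. Let $Y_\kappa$ be the union of $C_\kappa$ and these gates $O_x$.
\item For each $j$, take a state $t_j$ of type $j$. Connect $O_x$ to $I_{x'}$ for each edge $x\to x'$ of $H_j$. Connect $t_j$ to $I_x$ for each source $x$ of $H_j$, and $O_x$ to $t_j$ for each sink $x$. Each of these connections passes through its own new $j$-gate.
\item Take a closed \emph{root} gate, which the input enters. Add edges from it to every $I_x$, every $t_j$ and every gate of step 3.
\end{enumerate}
The edges $\ell_x$ cost $1$. All other edges between states, including those inside gates, cost $0$ and are called \emph{free}.

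\begin{lem}\label{lem:network}
Let $F$ be a set of edges of the network.
\begin{itemize}
\item[(a)] If all states are accessible, then for each colour $\kappa$ the set $F$ contains some $\ell_x$ with $x$ of colour $\kappa$.
\item[(b)] If $F$ has a $j$-assignment, then $F$ contains $\ell_x$ for all $x$ in some route of $H_j$.
\item[(c)] Suppose $F$ contains all free edges. Then the converses of (a) and (b) hold, and the assignment can be chosen to avoid $u$.
\end{itemize}
\end{lem}
\begin{proof}
(a) The only edges that enter $Y_\kappa$ are the $\ell_x$ with $x$ of colour $\kappa$.

(b) Follow parents from $t_j$, which is not its own parent. By injectivity we either reach $u$ or return to $t_j$. A path from $u$ to $t_j$ must leave the root gate, which Lemma~\ref{lem:gate} forbids. So we obtain a cycle of $F$ through $t_j$. By the same lemma, it meets no closed gate and no $i$-gate with $i\neq j$. It therefore passes alternately through the connections made for $H_j$ and the edges $\ell_x$. The indices $x$ form a route of $H_j$.

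(c) The free edges make each $Y_\kappa$ strongly connected. They also make all states outside these sets accessible, including the tails of the $\ell_x$. This gives the converse of (a).

A route of $H_j$ gives a cycle through $t_j$, which crosses each of its gates along $\mathit{in}\to\mathit{out}$. Assign parents along this cycle. The remaining states of these gates, and the states $t_i$ with $i\neq j$, are not of type $j$. Let them be their own parents. In every other gate, assign parents along the cycle of the gate. This is a $j$-assignment that avoids $u$.
\end{proof}

We can now show that the ratio of Algorithm~\ref{alg:num} is best possible.

\begin{theorem}\label{th:lower}
Fix $s\geqslant1$ and $\varepsilon>0$. It is NP-hard to approximate Problem~\ref{prob:num} within $s+1-\varepsilon$, even with one input and costs in $\{0,1\}$, in each of the following cases:
\begin{itemize}
\item[(i)] all subsystems are scalar, with $A_i\in\{1,\ldots,s\}$;
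\item[(ii)] all subsystems are identical, with $A_i=\mathrm{diag}(1,\ldots,s)$.
\end{itemize}
Hence, for $s$ distinct eigenvalues, the threshold is $s+1$ both for cancellation-free instances and for the neighbour model with any fixed bound on $d$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:core} with $\gamma=\varepsilon/(4s^2)$ and build the network.

(i) Make each state a subsystem and each edge between states a candidate. By Lemmas~\ref{lem:diag} and~\ref{lem:network}(c), the set of all candidates is feasible.

In the YES case, take the free edges and the $\ell_x$ with $x$ in the common rainbow route. By the same lemmas this set is feasible, so $\OPT\leqslant L$.

In the NO case, let $F$ be feasible. By Lemma~\ref{lem:network}(b), it contains the $\ell_x$ for all $x$ in routes $P_1,\ldots,P_s$ of $H_1,\ldots,H_s$. The union of these routes has at least $sL-\binom{s}{2}\gamma L$ vertices and at most $s\gamma L$ colours. By Lemma~\ref{lem:network}(a), each missing colour requires a further edge $\ell_x$. Therefore
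\begin{equation}\label{eq:gap}
c(F)\geqslant sL-\tbinom{s}{2}\gamma L+L-s\gamma L\geqslant(s+1-s^2\gamma)L.
\end{equation}
An $(s+1-\varepsilon)$-approximation would distinguish the two cases.

(ii) Take $s$ disjoint copies of the network, and in copy $r$ shift all types cyclically by $r$. Let the single input enter all $s$ root gates. The $s$ copies of a state have different types. We group them into a subsystem with matrix $\mathrm{diag}(1,\ldots,s)$. Every candidate joins two different subsystems.

An assignment of the whole system restricts to an assignment of each copy. Conversely, assignments of the copies that avoid $u$ combine into one of the whole system. So the argument for (i) applies to each copy, and both bounds are multiplied by $s$.

The instances in (i) are cancellation-free and lie in the neighbour model with $d=1$. The last claim now follows from Theorem~\ref{th:upper}.
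\end{proof}

\begin{theorem}\label{th:two}
For every $\varepsilon>0$, it is NP-hard to approximate Problem~\ref{prob:str} within $2-\varepsilon$, even with one input, in each of the following cases:
\begin{itemize}
\item[(i)] the neighbour model, with structurally identical scalar subsystems and costs in $\{0,1\}$;
\item[(ii)] two structurally identical subsystems, unit costs and a general candidate list.
\end{itemize}
Hence the threshold is $2$ in both cases and in general.
\end{theorem}
\begin{proof}
The upper bound is \cite[Theorem~2]{ZZ1}. For the lower bounds, build the network with $s=1$ and $\gamma=\varepsilon/4$. All states have type $1$, so a $1$-assignment is the same as a matching.

(i) Make each state a subsystem with $\bar A_i=0$. Proposition~\ref{prop:lin} and Lemma~\ref{lem:network} give $\OPT\leqslant L$ in the YES case, and \eqref{eq:gap} in the NO case.

(ii) Let $S_1$ and $S_2$ be two copies of the digraph of free edges, and let the input enter both root gates. For each $x\in X$ there are two candidates, each going from $I_x$ in one copy to $O_x$ in the other. This system is a double cover of the network. A matching of the network that avoids $u$ lifts to a matching of the cover. The two lifts of $\ell_x$ enter both copies of $Y_\kappa$, where $\kappa$ is the colour of $x$. So the set of all candidates is feasible, and $\OPT\leqslant2L$ in the YES case.

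In the NO case, let $F$ be feasible and take a matching in $\D_F$. From each copy of $t_1$, follow parents until a copy of $t_1$ is met again. As in Lemma~\ref{lem:network}(b), these walks avoid the closed gates. Each contains $L$ interconnections, whose indices form a route of $H_1$. The two walks share no edge, since the parent map is injective.

The two routes contain at most $2\gamma L$ colours. For each other colour $\kappa$, both copies of $Y_\kappa$ need a further interconnection. Hence
\[
|F|\geqslant2L+2(1-2\gamma)L=(2-2\gamma)\,2L.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:common}
In the instances of Theorem~\ref{th:two}(i), accessibility alone needs exactly $L$ costly links, and so does the matching. Minimum sets for the two purposes can coincide in the YES case. In the NO case they share at most $\gamma L$ links. Thus, once candidates are restricted and some links are free, the analogue of the maximum commonality index of \cite{MCB} is NP-hard to approximate within any constant factor.
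\end{rem}

\subsection{Constrained Neighbours with Unit Costs}\label{sec:unit}
Theorem~\ref{th:two} uses either unequal costs or restrictions on individual states. We now show that one of these is necessary unless $\mathrm{P}=\mathrm{NP}$. Consider Problem~\ref{prob:str} in the neighbour model with unit costs, which is the main problem of \cite{MCJ}.

Let $\N$ be the set of non-top linked SCCs of the subsystems that receive no input edge. A matching $M$ of $\D_\I$ \emph{enters} $N\in\N$ if some link of $M\cap\I$ has its head in $N$. Put
\[
\varphi(M)=|M\cap\I|+|\{N\in\N: M\text{ does not enter }N\}|.
\]
This extends to constrained neighbours the quantity that is minimized in \cite{MCB}.

\begin{lem}\label{lem:flow}
A matching that minimizes $\varphi$ can be found in polynomial time, and its value $\varphi^\star$ is at most $\OPT$.
\end{lem}
\begin{proof}
If $F$ is feasible, then $\D_F$ contains a matching $M$. Each $N\in\N$ that $M$ does not enter needs a further link of $F$ for accessibility. Hence $|F|\geqslant\varphi(M)$.

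To minimize $\varphi$, build a flow network. Each state or input $y$ has a node that supplies at most one unit. Each state $x$ has a second node $x'$ that demands one unit. There is a hub $h_j$ for each subsystem, and a node for each $N\in\N$. The following arcs have capacity $1$:
\begin{itemize}
\item $y\to x'$ of cost $0$, for each edge $y\to x$ of $\D_0$;
\item $y\to h_j$ of cost $0$, if $y$ is a state of an in-neighbour of $S_j$;
\item $h_j\to x'$ of cost $1$, for each state $x$ of $S_j$;
\item $h_j\to N$ and $N\to x'$ of cost $0$, for each $N\in\N$ in $S_j$ and each $x\in N$.
\end{itemize}
A matching $M$ gives a flow of cost $\varphi(M)-|\N|$, by routing one link through each SCC that it enters. Conversely, decompose an integral flow into paths. In the neighbour model, each path through a hub corresponds to a candidate. So the paths form a matching $M$, and the cost of the flow is at least $\varphi(M)-|\N|$. A minimum cost flow therefore minimizes $\varphi$.
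\end{proof}

\begin{algorithm}[t]
\caption{Selection for the unit cost neighbour model}\label{alg:unit}
\begin{algorithmic}[1]
\State Find a matching $M$ that minimizes $\varphi$; set $F\gets M\cap\I$
\While{some state is inaccessible in $\D_F$}
\State Find a candidate from an accessible state $y$ to an inaccessible state, say in $S_j$\label{st:cand}
\State Find an inaccessible $N\in\N$ in $S_j$\label{st:scc}
\State If $M$ enters $N$, let $x\in N$ be the head of a link of $M\cap\I$; otherwise take any $x\in N$
\State Add $(y,x)$ to $F$
\EndWhile
\State Return $F$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:threehalves}
In the neighbour model with unit costs, Algorithm~\ref{alg:unit} is a polynomial time $3/2$-approximation for Problem~\ref{prob:str}. More precisely, its ratio is at most $1+1/g$, where $g\geqslant2$ is the length of a shortest cycle of the neighbour digraph. It is optimal if that digraph is acyclic.
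\end{theorem}
\begin{proof}
The candidate in Step~\ref{st:cand} exists because $\I$ is feasible. Its head is reachable within $S_j$ from a non-top linked SCC. That SCC is inaccessible too, so Step~\ref{st:scc} succeeds. The pair $(y,x)$ is a candidate by Definition~\ref{def:neighbour}.

A \emph{block} is either an SCC in $\N$ that $M$ does not enter, or a cycle of $M$ that contains an interconnection. We claim that each iteration makes a previously inaccessible block accessible. This is clear if $M$ does not enter $N$. Otherwise $x$ is inaccessible, so it does not lie on a path of $M$ from an input. It then lies on a cycle of $M$, which contains the interconnection with head $x$. This proves the claim.

The cycles of $M$ are disjoint. Each cycle that is a block projects to a closed walk in the neighbour digraph, so it contains at least $g$ interconnections. Counting one added link for each block gives
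\[
|F|\leqslant\varphi(M)+\frac{|M\cap\I|}{g}\leqslant\Big(1+\frac1g\Big)\OPT.
\]
In the acyclic case no cycle is a block, and $|F|\leqslant\varphi^\star$. The output is feasible by Proposition~\ref{prop:lin}.
\end{proof}

\section{Illustrative Example, Special Cases and Multi-input Case}\label{sec:illus}
\subsection{Illustrative Example}
Take three scalar subsystems with states $r,x,y$, with $A_0=\mathrm{diag}(1,2,2)$ and $B=e_r$. The candidates $(r,x)$ and $(r,y)$ cost $1$, and $(x,y)$ costs $2$.

In the structured model every state has a loop, so $\{(r,x),(r,y)\}$ is feasible. Numerically it is not, because a $2$-assignment would make $r$ the parent of both $x$ and $y$.

Algorithm~\ref{alg:num} finds $F_E=\{(r,x),(r,y)\}$, $F_1=\emptyset$ and $F_2=\{(r,x),(x,y)\}$, at total cost $4$. The optimum is $F_2$, of cost $3$, whose links also provide accessibility. Theorem~\ref{th:lower} shows that such sharing is hard to detect in general.

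\subsection{Special Cases}
\subsubsection*{Identical Subsystems}
If all subsystems have the same matrix, then $s\leqslant d$, however many subsystems there are. Theorems~\ref{th:upper} and~\ref{th:lower}(ii) give the following.

\begin{cor}
For identical subsystems of fixed order $d$, Problem~\ref{prob:num} has a polynomial time $2d$-approximation, and every constant ratio below $d+1$ is NP-hard. For cancellation-free instances of this kind the threshold is exactly $d+1$.
\end{cor}

\subsubsection*{Conjugate Eigenvalues}
Eigenvalues that are conjugate over $\mathbb{Q}$ define the same matroids in Lemma~\ref{lem:rank}, so one set $F_\lambda$ serves all of them. In Theorem~\ref{th:upper} we may thus replace $s$ by the number of distinct irreducible factors of $\det(zI-A_0)$ over $\mathbb{Q}$. For example, identical harmonic oscillators have a $2$-approximation in the neighbour model.

\subsubsection*{Unrestricted Spectrum}
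If $s$ is not bounded, Theorem~\ref{th:lower}(i) rules out every constant ratio unless $\mathrm{P}=\mathrm{NP}$, even for scalar subsystems. Knowing the numerical values of the subsystems therefore makes the design problem harder to approximate than its structured version.

\subsection{Multi-input Case}
Both algorithms allow any number of inputs, and an input may act on several subsystems. All the lower bounds use a single input. Transposing the matrices gives the corresponding results for observability.

\section{Conclusion}\label{sec:conclu}
We determined the approximation threshold of minimum cost interconnection selection. It is $2$ for structured subsystems (Theorem~\ref{th:two}). It is $s+1$ for numerical subsystems with $s$ distinct eigenvalues, if they are cancellation-free or have bounded order in the neighbour model (Theorems~\ref{th:upper} and~\ref{th:lower}). In these classes, no polynomial time method has a better constant guarantee than meeting each requirement separately, unless $\mathrm{P}=\mathrm{NP}$. For structured subsystems in the unit cost neighbour model, links can be shared efficiently and the ratio drops to $3/2$ (Theorem~\ref{th:threehalves}).

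Two gaps remain. For numerical subsystems with cancellations and general candidate lists, our bounds are $s+1$ and $s+d$. We also do not know the optimal ratio in the unit cost neighbour model.

\begin{thebibliography}{99}
\bibitem{MCB} S. Moothedath, P. Chaporkar, and M. N. Belur, ``Optimal selection of interconnections in composite systems for structural controllability,'' arXiv:1711.05975, 2017.
\bibitem{ZZ1} Y. Zhang and T. Zhou, ``Minimal structural perturbations for network controllability: Complexity analysis,'' arXiv:1803.07928, 2018.
\bibitem{MCJ} S. Moothedath, P. Chaporkar, and A. Joshi, ``Optimal network topology design in composite systems with constrained neighbors for structural controllability,'' arXiv:1810.07222, 2018.
\bibitem{CM} J.-P. Corfmat and A. S. Morse, ``Structurally controllable and structurally canonical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 21, 1976.
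\bibitem{AH} B. D. O. Anderson and H.-M. Hong, ``Structural controllability and matrix nets,'' \emph{Int. J. Control}, vol. 35, 1982.
\bibitem{Mur} K. Murota, \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.
\bibitem{ZZ2} Y. Zhang and T. Zhou, ``Structural controllability of a networked dynamic system with LFT parameterized subsystems,'' arXiv:1806.03479, 2018.
\bibitem{Ols} A. Olshevsky, ``Minimal controllability problems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 1, 2014.
\bibitem{LY} C. Lund and M. Yannakakis, ``On the hardness of approximating minimization problems,'' \emph{J. ACM}, vol. 41, 1994.
\bibitem{HK} E. Halperin and R. Krauthgamer, ``Polylogarithmic inapproximability,'' in \emph{Proc. ACM STOC}, 2003.
\bibitem{CRSVZ} C. Chekuri, L. Rohwedder, N. Singer, J. Vondr\'ak, and R. Zenklusen, ``Submodular maximization over bipartite perfect matchings and matroid intersection bases,'' arXiv:2609.21696, 2026.
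\bibitem{Lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol. 19, 1974.
\bibitem{Sch} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{Raz} R. Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol. 27, 1998.
\bibitem{LLL} A. K. Lenstra, H. W. Lenstra, and L. Lov\'asz, ``Factoring polynomials with rational coefficients,'' \emph{Math. Ann.}, vol. 261, 1982.
\end{thebibliography}
\end{document}
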